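# Near-optimal Distributed Derivative-free Learning of Nonsmooth Concave Utilities over a Network with Sparse Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies derivative-free optimization in a network of $N$ nodes, of which a random set of mean size $\lambda$ is active at each time-slot. Li, Assaad and Zheng obtained a square-root convergence rate in this model for smooth and strongly concave utilities. We ask whether these two conditions are needed, and show that they are not. For concave Lipschitz utilities observed with finite variance, $N\log N\cdot\varepsilon^{-2-o(1)}$ time-slots suffice to reach accuracy $\varepsilon$, and every method needs $\Omega(N\varepsilon^{-2})$. Existing techniques need order $N\varepsilon^{-4}$ or about $N^{2.71}\varepsilon^{-2}$ time-slots. The main difficulty is that a node must act without knowing who else is active. We construct a single random perturbation of the whole network that is suitable for all possible active sets at once. The result concerns the number of time-slots; the algorithm is not computationally efficient.

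**Index Terms:** Derivative-free learning, sparse network, bandit convex optimization, minimax rate, distributed algorithm.

## I. Introduction

We consider a large network whose nodes wake up at random. Each active node chooses an action and observes a noisy local utility, which depends on the actions of all active nodes. The goal is to find one action per node so that the average global utility is maximal.

Li, Assaad and Zheng [1] proposed the DOSP-S algorithm for this problem. Nodes perturb their actions independently, exchange their utilities, and form a one-point gradient estimate. After $K$ time-slots the error is $O(K^{-1/2})$, provided that the objective is smooth and strongly concave. They also point out that the bandit methods designed for general concave functions are hard to decentralize. This suggests a question:

*Under sparse activity, can general concave utilities be optimized to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ activations per node, as if each node were only estimating a mean?*

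Two obstacles are particular to this model.

- Fast methods adapt their perturbation to the variables being probed. Here these variables are the active nodes, and the active set is unknown when the actions are chosen.
- An observation takes order $N\log N$ time-slots to reach the whole network, so decisions rest on stale data.

### A. Related work

One-point gradient methods for Lipschitz functions go back to [2]. A perturbation of size $\gamma$ creates a bias of order $\gamma$ and a gradient noise of order $1/\gamma$. In the present model, the usual balance gives order $N\varepsilon^{-4}$ time-slots. Bias and variance bounds alone cannot give the square-root rate, even for smooth functions [3]. For always-active agents with smooth convex costs and noisy observations, the bounds of [4] are of order $N^2\varepsilon^{-3}$ or $N^2\varepsilon^{-4}$, times a delay factor.

Centralized square-root rates are known [5], [6], with regret $\widetilde O(N^{3/2}\sqrt K)$ against adversarial losses [7]. For the final error, the best general bound that we know is $\widetilde O(N^{2+1/\sqrt2}\varepsilon^{-2})$ queries [8]. A black-box objective requires $\Omega(\min\{N^{5/2}\varepsilon^{-2},N^2\varepsilon^{-4}\})$ queries [9], [8]. A bound linear in $N$ must therefore use the sparse activity.

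One can view the active set as a context and each action vector as a policy, as in [10]. However, a contextual learner sees the context before it acts, and our nodes do not.

We use several known ideas:

- exponential weights with a kernel estimator [5];
- optimistic surrogates built from tangent planes [11], [6];
- robust scatter matrices [12] and tempered stable laws [13];
- random matrices whose determinant commutes with expectation [14];
- a second regularizer to absorb delay [15];
- relaying of time-stamped utilities [4].

### B. Our contribution

For fixed $\lambda$ and packet reception probability $q_{\mathrm r}$, the number $K(\varepsilon)$ of time-slots needed for expected error $\varepsilon$ satisfies, for small $\varepsilon$,
$$
\frac{\lambda N}{64\,\varepsilon^{2}}\ \le\ K(\varepsilon)\ \le\ \frac{N\log N}{q_{\mathrm r}\,\varepsilon^{2}}\exp\!\big(C_\lambda\log^{3/4}(1/\varepsilon)\big).
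$$
This determines the exponents of $N$ and $1/\varepsilon$ simultaneously. With a fusion center, the factor $q_{\mathrm r}^{-1}\log N$ disappears.

The first new ingredient is a perturbation drawn without knowledge of the active set. From it, a low-variance optimistic estimate can be built afterwards for whichever set was active. The second is a regularizer made of the entropies of the marginals on active sets. It makes the delay add to $N$ in the error bound, instead of multiplying it.

We use more resources than DOSP-S. Nodes share a random seed, relay observations, and perform computations exponential in $N$. We also assume concavity for each active set, whereas [1] assumes it only for the average. Our constants are very large, so we report no simulations.

Section II gives the model and Section III a motivating example. Section IV presents the algorithm. Sections V and VI treat almost sure convergence and the convergence rate, and Section VII concludes. The longer proofs are in the Appendix.

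**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $S_k$, $d$ | active set at time-slot $k$; size of an active set |
| $q_{\mathrm a}$, $\lambda=Nq_{\mathrm a}$ | activity probability; mean number of active nodes |
| $G_S$, $F$ | mean utility of the active set $S$; its average over $S$ |
| $R$, $B$ | number of epochs; length of a phase |
| $p$, $p_S$, $\mu$ | distribution on action vectors; its marginal on $S$; its mean |
| $\langle p,h\rangle$ or $\mathbb E_p h$ | $\sum_x p(x)h(x)$ |

## II. System Model and Assumptions

### A. Network model

There are $N\ge2$ nodes. Each knows its own index, the time $k$, and $N,q_{\mathrm a},q_{\mathrm r}$. The nodes share a random seed, independent of everything else.

**Assumption 1.** Each node is active with probability $q_{\mathrm a}=\lambda/N$, independently across nodes and time-slots. Given the past and $S_k$, a packet broadcast by an active node reaches any given other active node with probability $q_{\mathrm r}>0$.

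An active node $i$ chooses $a_i\in[0,1]$ without knowing $S_k$. It then observes $\widetilde u_{i,k}$ and may broadcast a packet. Inactive nodes neither send nor receive.

### B. Utility functions

Let $y_k=\sum_{i\in S_k}\widetilde u_{i,k}$. The environment and the noise are drawn afresh at each time-slot, so the law of the observations depends only on the active set and its actions. Given $S_k=S$ and the actions $a_S$, let $G_S(a_S)$ be the mean of $y_k$, with $G_\emptyset=0$.

**Assumption 2.** For every $S$ of size $d\ge1$, the function $G_S$ is concave on $[0,1]^S$, and
$$
|G_S(a_S)-G_S(a'_S)|\le d\,\|a_S-a'_S\|_1,\qquad \mathbb E[y_k^2\mid S_k=S,a_S]\le d^4 .
$$

After rescaling, both inequalities follow from the Lipschitz, noise and normalization conditions of [1]. The functions $G_S$ of different sets may be unrelated.

### C. Problem formulation

We wish to maximize $F(a)=\mathbb E_S\,G_S(a_S)$ over $[0,1]^N$. Let $F^*$ be the maximum. After $K$ time-slots each node $i$ outputs $\widehat a_i$, and the error is $F^*-F(\widehat a)$. As in [1], the perturbed actions played while learning are not charged. The maximizer need not be unique or interior.

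Assumption 2 and $\mathbb E|S|^2\le\lambda+\lambda^2$ give
$$
|F(a)-F(a')|\le(\lambda+\lambda^2)\|a-a'\|_\infty. \tag{1}
$$

## III. Motivating Example

In the power control problem of [1], $a_i$ is a logarithmic power, and an energy cost makes the utility strongly concave. Suppose instead that link $i$ only wants to meet a rate demand $\bar r_i$:
$$
u_i=\min\Big\{\bar r_i,\ \log\frac{s_{ii}e^{a_i}}{\sigma^2+\sum_{j\in S\setminus\{i\}}s_{ji}e^{a_j}}\Big\},
$$
where the $s_{ji}$ are random channel gains. This utility is concave and Lipschitz. It is not strongly concave, and its mean can have kinks when the gains take finitely many values.

Such utilities can have ridges, as in the model case $-|a_i-a_j|+\varepsilon(a_i+a_j)$. Small perturbations hardly detect the slope along the ridge, while large independent ones mostly leave the ridge. One would like large correlated moves along it. But the right move for node $i$ depends on which other nodes are awake.

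## IV. Learning Algorithm with Correlated Perturbation

Fix an integer $R\ge3$ and $\alpha\in(0,1/4]$. Put
$$
\eta=R^{-1/2},\quad \Lambda=2+\log_2R,\quad V_d=(c_0\alpha^{-3/2}\sqrt d)^d,\quad \rho_d=\eta\Lambda V_d,\quad W_d=\Lambda^2R^\alpha V_d,
$$
where $c_0$ is an absolute constant fixed in Appendix A. Set $W_0=0$.

If $\rho_d\le1$, let $\mathcal M_d$ consist of the powers of two from $1$ up to the first one that is at least $d/\rho_d^2$. Since $d/\rho_d^2\le R$, we have $|\mathcal M_d|\le\Lambda$.

The nodes maintain a distribution $p$, with mean $\mu$, on the grid $\mathcal X=\{0,1/R,\dots,1\}^N$.

### A. Perturbation

From the shared seed, draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$. This is a guess of the number of active nodes. If $\rho_J>1$, set $Z=\mu$. Otherwise draw $m$ uniformly from $\mathcal M_J$, and draw independent weights $\theta_x\ge0$, $x\in\mathcal X$, with
$$
\mathbb E\,e^{-s\theta_x}=\exp\Big(-m\,p(x)\Big[\Big(1+\frac{s}{\alpha m}\Big)^{\alpha}-1\Big]\Big),\qquad s\ge0. \tag{2}
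$$
These are exponentially tilted positive stable laws [13], and $\mathbb E\theta_x=p(x)$. With independent standard Gaussians $\xi\in\mathbb R^N$ and $\xi_x\in\mathbb R$, set
$$
Z=\mu+\frac1{\sqrt J}\Big(\rho_J\,\xi+\sum_{x\in\mathcal X}\sqrt{\theta_x}\,\xi_x\,(x-\mu)\Big). \tag{3}
$$
An active node $i$ plays $\Pi Z_i$, where $\Pi$ clips each coordinate to $[0,1]$.

For small $m$, the perturbation typically follows only the directions that are common under $p$. For large $m$, it also follows the rare ones. Which directions are rare depends on $S$, but (3) does not involve $S$.

### B. Estimation of the global utility

The next statement is the core of the paper.

**Proposition 1.** *Let $p$ be any distribution on $\mathcal X$, and let $|S|=d\ge1$ with $\rho_d\le1$. There are weights $\omega(x)$, explicit functions of $(p,S,x_S,J,m,Z_S)$, with the following properties.*

*(i) $\omega(x)=0$ unless $Z_S\in[-1,2]^S$, and $2\eta d^2|\omega(x)|\le1/2$.*

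*(ii) $4d^4\,\mathbb E\langle p,\omega^2\rangle\le W_d$.*

*(iii) Let $g:\mathbb R^S\to\mathbb R$ be concave and $L$-Lipschitz for the Euclidean norm. Then $U(x)=\mathbb E[\omega(x)g(Z_S)]$ satisfies*
$$
U(x)\ge g(x_S)\ \text{ for all }x\in\mathcal X,\qquad \langle p,U\rangle\le g(\mu_S)+L\rho_d .
$$

*Proof.* See Appendix A. ∎

Once $S=S_k$ and $y=y_k$ are known, every candidate $x$ receives the score
$$
\widehat g(x)=\big[\widehat y\,\omega(x)\big]_{1/(4\eta)}+4\eta d^4\omega(x)^2,\qquad \widehat y=y-d\,\|Z_S-\Pi Z_S\|_1, \tag{4}
$$
where $[\cdot]_b$ clips to $[-b,b]$. If $d=0$ or $\rho_d>1$, set $\widehat g=0$.

**Proposition 2.** *The score depends on $x$ only through $x_S$, and $|\eta\widehat g|\le1/2$. Moreover $\mathbb E[\langle p,\widehat g^2\rangle\mid S]\le3W_d$, and for all $x\in\mathcal X$,*
$$
\mathbb E[\widehat g(x)-\langle p,\widehat g\rangle\mid S]\ \ge\ G_S(x_S)-G_S(\mu_S)-3\eta d^2W_d. \tag{5}
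$$

*Proof.* The case $d=0$ is trivial. If $\rho_d>1$, then (5) holds because $G_S$ varies by at most $d^2\le d^2\rho_d\le\eta d^2W_d$.

Otherwise, define
$$
g(z)=\max_{a\in[0,1]^S}\{G_S(a)-d\|z-a\|_1\}=G_S(\Pi z)-d\|z-\Pi z\|_1 .
$$
The equality follows from Assumption 2 and $\|z-a\|_1=\|z-\Pi z\|_1+\|\Pi z-a\|_1$. The first expression shows that $g$ is concave and $d^{3/2}$-Lipschitz for the Euclidean norm.

The perturbation is independent of $S$. Given both, $\widehat y$ has mean $g(Z_S)$. By (i), its second moment is at most $4d^4$ wherever $\omega(x)\ne0$. Since $|t-[t]_{1/(4\eta)}|\le\eta t^2$,
$$
U(x)\le\mathbb E[\widehat g(x)\mid S]\le U(x)+8\eta d^4\,\mathbb E[\omega(x)^2\mid S].
$$
By (ii) and (iii), the left side of (5) is at least $G_S(x_S)-G_S(\mu_S)-d^{3/2}\rho_d-2\eta W_d$, which proves (5).

By (i), each of the two terms of $\widehat g$ is at most $1/(4\eta)$ in absolute value, and $\widehat g^2\le2\widehat y^2\omega^2+2d^4\omega^2$. The second-moment bound now follows from (ii). ∎

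### C. Learning algorithm

Define
$$
B=\Big\lceil\frac{4N\log(2N^2R^2)}{q_{\mathrm r}(1-e^{-\lambda})^2}\Big\rceil,\qquad
\mathcal D(p'\|p)=\mathrm{KL}(p'\|p)+B\,\mathbb E_S\,\mathrm{KL}(p'_S\|p_S). \tag{6}
$$

**Algorithm 1 (for each node $i$).**

1. Let $p_1$ be uniform on $\mathcal X$.
2. For each epoch $t=1,\dots,R$:
   - *Probing phase, $B$ time-slots.* At time-slot $k$, generate a fresh $Z$ from $p_t$ by (3). If active, play $\Pi Z_i$ and store the record $(k,i,\widetilde u_{i,k})$.
   - *Exchange phase, $B$ time-slots.* If active, play any action, broadcast all known records of this epoch, and store those received.
   - *Update.* Read each $S_k$ and $y_k$ from the stored records, treating nodes without a record as inactive. Let $\Gamma_t$ be the sum of the $B$ scores (4), and set
$$
p_{t+1}=\arg\max_p\ \{\eta\langle p,\Gamma_t\rangle-\mathcal D(p\|p_t)\}. \tag{7}
$$
3. Output coordinate $i$ of $R^{-1}\sum_{t=1}^R\mu_t$, where $\mu_t$ is the mean of $p_t$.

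The algorithm uses $K=2BR$ time-slots. An epoch produces $\lambda B$ records on average, and a packet carries at most the records of one epoch. As long as all records are delivered, all nodes hold the same $p_t$.

## V. Almost Sure Convergence

We first study the *ideal run*, in which every record is delivered. Ordinary exponential weights can be unstable when $B$ scores are added at once. The next proposition shows that with (6), the cost of an epoch is only linear in $B$.

**Proposition 3.** *Let $\Gamma$ be the sum of $B$ independent scores generated from a distribution $p$ of full support. For any distribution $p'$, which may depend on these scores,*
$$
\mathbb E\big[\eta\langle p'-p,\Gamma\rangle-\mathcal D(p'\|p)\big]\le3B\eta^2\,\mathbb E\langle p,\widehat g^2\rangle .
$$

*Proof.* Let $\psi_S(x)=\mathbb E[e^{\eta\widehat g(x)}-1\mid S]$ and $\psi=\mathbb E_S\psi_S$. We apply twice the variational inequality $\langle p',h\rangle-\mathrm{KL}(p'\|p)\le\log\langle p,e^h\rangle$.

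For each $x$, we have $\mathbb E\,e^{\eta\Gamma(x)-B\psi(x)}=((1+\psi(x))e^{-\psi(x)})^B\le1$. By Jensen's inequality,
$$
\mathbb E\big[\langle p',\eta\Gamma-B\psi\rangle-\mathrm{KL}(p'\|p)\big]\le0. \tag{8}
$$
Next, $\psi_S$ depends only on $x_S$, and $|\psi_S|\le1$. Applying the variational inequality to the marginals gives
$$
\langle p',\psi_S\rangle-\mathrm{KL}(p'_S\|p_S)\le\langle p,\psi_S+\psi_S^2\rangle\le\mathbb E[\langle p,\eta\widehat g+3\eta^2\widehat g^2\rangle\mid S]. \tag{9}
$$
Here we used $e^v\le1+v+v^2$ for $|v|\le1$, and $(e^v-1)^2\le2v^2$ for $|v|\le1/2$. Inequality (9) holds for every set $S$ and every $p'$. Average it over the law of $S$, multiply by $B$, take expectations and add (8). ∎

**Proposition 4.** *With probability at least $1-1/R$, every record reaches every node within the exchange phase of its epoch.*

*Proof.* See Appendix B. ∎

Combining Propositions 2–4 gives the basic error bound.

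**Proposition 5.** *There is an absolute constant $c_1$ such that Algorithm 1 satisfies*
$$
F^*-\mathbb EF(\widehat a)\le c_1\exp(c_1\lambda^2\alpha^{-3})\,(\log R)^2\,R^{\alpha-1/2}. \tag{10}
$$
*The ideal run satisfies the same bound for any phase length $B\ge N$.*

*Proof.* See Appendix C. ∎

The horizon need not be known in advance.

**Theorem 1.** *Fix $\alpha\in(0,1/4)$ and run Algorithm 1 successively with $R=4,4^2,4^3,\dots$. Let $a_k$ be the output of the last run completed by time-slot $k$. Then, almost surely,*
$$
F^*-F(a_k)=o(k^{-1/2+2\alpha}).
$$
*If $F$ has a unique maximizer $a^*$, then $a_k\to a^*$ almost surely.*

*Proof.* Let $e_j\ge0$ be the error of the run with $R_j=4^j$. By (10), $\sum_jR_j^{1/2-3\alpha/2}\,\mathbb Ee_j<\infty$. Hence $e_j=o(R_j^{-1/2+3\alpha/2})$ almost surely. For a fixed network, run $j+1$ ends by time $O(R_j\log R_j)$, which gives the rate. The last claim follows from continuity of $F$ and compactness. ∎

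## VI. Convergence Rate

We now tune $\alpha$ and make the dependence on $N$ explicit.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $\alpha=\frac14(\log R)^{-1/4}$ satisfies*
$$
F^*-\mathbb EF(\widehat a)\le R^{-1/2}\exp\big(c_2(1+\lambda^2)\log^{3/4}R\big), \tag{11}
$$
*where $c_2$ is an absolute constant. For every $\varepsilon\in(0,1/3]$, expected error at most $\varepsilon$ is reached within*
$$
K\le\frac{N\log N}{q_{\mathrm r}\,\varepsilon^2}\exp\big(C_\lambda\log^{3/4}(1/\varepsilon)\big) \tag{12}
$$
*time-slots, where $C_\lambda$ depends only on $\lambda$.*

*Proof.* We have $\alpha^{-3}=64\log^{3/4}R$ and $R^\alpha=\exp(\frac14\log^{3/4}R)$, so (10) gives (11).

Let $\ell=\log(1/\varepsilon)\ge1$ and $R=\lceil\varepsilon^{-2}\exp(A\ell^{3/4})\rceil$. Then $\log R\le(3+A)\ell$. Choose $A=A(\lambda)$ so that $c_2(1+\lambda^2)(3+A)^{3/4}\le A/2$. The right side of (11) is then at most $\varepsilon$. Substituting this $R$ and (6) into $K=2BR$ gives (12). ∎

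Neither exponent can be improved, as a standard application of Assouad's method [16] shows.

**Theorem 3.** *For every algorithm, even a centralized one that knows $S_k$ before acting, there are linear utilities satisfying Assumption 2 for which*
$$
F^*-\mathbb EF(\widehat a)\ge\frac\lambda8\min\{1,(q_{\mathrm a}K)^{-1/2}\}.
$$
*In particular, expected error $\varepsilon<\lambda/8$ requires $K\ge\lambda N/(64\varepsilon^2)$.*

*Proof.* See Appendix D. ∎

**Remark 1.** If a fusion center collects the records, the ideal run applies with $B=N$ and no exchange phase. The factor $q_{\mathrm r}^{-1}\log N$ then drops out of (12). The minimax error is $(q_{\mathrm a}K)^{-1/2+o(1)}$, uniformly in $N$, although actions are still chosen before $S_k$ is known.

**Remark 2.** Inequality (21) for the ideal run only needs the sets $S_k$ to be i.i.d. with a known law, with $\lambda=\mathbb E|S_k|$. It therefore covers heterogeneous and correlated activity. If $|S_k|\le d_0$ always, the choice $\alpha=1/(4\log R)$ gives error $O_{d_0}\big(R^{-1/2}(\log R)^{2+3d_0/2}\big)$ with a fusion center and $K=NR$.

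## VII. Conclusion

Under sparse activity, general concave utilities can be learned with the same exponents in $N$ and $1/\varepsilon$ as linear ones. Smoothness, strong concavity and advance knowledge of the active set are all unnecessary. We do not know whether the factor $q_{\mathrm r}^{-1}\log N$ and the subpolynomial factor in (12) are needed. It is also open whether these exponents can be reached in polynomial time, with short packets, or when only $F$ is concave.

## Appendix

### A. Proof of Proposition 1

Write $\rho=\rho_d$, $\mathcal M=\mathcal M_d$ and $\tilde x=x_S-\mu_S\in[-1,1]^d$, so that $\mathbb E_p\tilde x=0$. We move the origin to $\mu_S$, writing $g(z)$ for $g(\mu_S+z)$. The Euclidean norm is $|\cdot|$.

We first build $U$ as an average of tangent planes of $g$ over a few ellipsoids. We then show that the perturbation (3) covers each of these ellipsoids.

#### 1) Levels

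For $m\in\mathcal M$, consider the map
$$
C\mapsto\rho^2I+\mathbb E_p\big[(1+\tilde x^TC^{-1}\tilde x/m)^{\alpha-1}\,\tilde x\tilde x^T\big].
$$
It is continuous, and nondecreasing in both $C$ and $m$ for the semidefinite order. Its values lie between $\rho^2I$ and $\rho^2I+\mathbb E_p\tilde x\tilde x^T$. Its iterates from $\rho^2I$ therefore increase to a fixed point $C_m$, and $C_{2m}\succeq C_m$.

Put
$$
\tau_m(x)=\tilde x^TC_m^{-1}\tilde x/m,\qquad w_m=(1+\tau_m)^{\alpha-1}.
$$
Then $\tau_{2m}\le\tau_m/2$ and $m\tau_m\le d/\rho^2\le R$. The fixed-point equation, and its trace after multiplication by $C_m^{-1}$, give
$$
\mathbb E_p[w_m\tilde x\tilde x^T]=C_m-\rho^2I,\qquad m\,\mathbb E_p[w_m\tau_m]\le d. \tag{13}
$$

**Lemma 1.** *There are functions $\beta_m$ of $x_S$ such that*
$$
\sum_{m\in\mathcal M}\beta_m=1,\qquad \beta_m\ge\tfrac1{10}w_m\sqrt{\tau_m},\qquad m\,\mathbb E_p[\beta_m^2/w_m]\le9d .
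$$

*Proof.* Let $m(x)$ be the least $m\in\mathcal M$ with $\tau_m(x)\le1$. It exists by the definition of $\mathcal M$.

Let $s_m=w_m\sqrt{\tau_m}/10$. We have $10s_m\le\tau_m^{1/2}$, and $10s_m\le\tau_m^{-1/4}$ when $\tau_m>1$. Since $\tau_m$ at least halves at each level,
$$
10\sum_ms_m\le\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}<10 .
$$
Set $\beta_m=s_m+(1-\sum_{m'}s_{m'})\mathbf 1\{m=m(x)\}$. The first two claims follow.

If $m(x)=m\ge2$, then $\tau_{m/2}>1$, so $w_{m/2}\tau_{m/2}>1/2$. By (13), $m\,p(m(x)=m)\le4d$, and this is also true for $m=1$. Moreover $1/w_m\le2$ when $m(x)=m$. The triangle inequality and (13) give
$$
(m\,\mathbb E_p[\beta_m^2/w_m])^{1/2}\le\sqrt d/10+\sqrt{8d}\le3\sqrt d.\qquad∎
$$

Define $o_m=10\sqrt m\,C_m^{-1/2}\,\mathbb E_p[\beta_m\tilde x]$. By (13), $\mathbb E_p[w_m\langle e,C_m^{-1/2}\tilde x\rangle^2]\le1$ for every unit vector $e$. Also $w_m\le1$. Cauchy–Schwarz and Lemma 1 then give
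$$
|o_m|\le30\sqrt d,\qquad \mathbb E_p\beta_m\le3\sqrt{d/m}. \tag{14}
$$

#### 2) Averaged tangent planes

Let $v_d$ be the volume of the unit ball, and let $\varphi(u)=(d+1)(1-|u|)_+/v_d$, a probability density on it. Define
$$
z_m(u)=\frac{C_m^{1/2}(o_m+u)}{60\sqrt d},\qquad
f_m(x,u)=\varphi(u)\Big[\beta_m(x)+\frac{w_m(x)\langle C_m^{-1/2}\tilde x,u\rangle}{10\sqrt m}\Big].
$$
By Lemma 1, $0\le f_m\le2\beta_m\varphi$. By symmetry, $\int f_m\,du=\beta_m$. Since $g$ is differentiable almost everywhere, we may set
$$
Tg(x)=\sum_m\int f_m(x,u)\big[g(z_m(u))+\langle\nabla g(z_m(u)),\tilde x-z_m(u)\rangle\big]\,du .
$$

**Lemma 2.** *We have $Tg(x)\ge g(\tilde x)$ for all $x$, and $\mathbb E_pTg\le g(0)+L\rho$.*

*Proof.* The weights $f_m$ are nonnegative and have total mass one. Hence $T$ reproduces affine functions. Tangent planes lie above $g$, so $Tg(x)\ge g(\tilde x)$.

Let $v$ be a supergradient of $g$ at $0$, and let $h(z)=g(z)-g(0)-\langle v,z\rangle$. Then $|\nabla h|\le2L$, and concavity gives $\langle\nabla h(z),z\rangle\le h(z)\le0$. Since $\mathbb E_p\tilde x=0$, we have $\mathbb E_pTg=g(0)+\mathbb E_pTh$.

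Write $\bar f_m=\mathbb E_pf_m$. By (13) and (14),
$$
\mathbb E_p[f_m\tilde x]=\varphi(u)\Big[6\sqrt{\tfrac dm}\,z_m-\frac{\rho^2C_m^{-1/2}u}{10\sqrt m}\Big],\qquad \bar f_m\le6\sqrt{\tfrac dm}\,\varphi .
$$
Therefore $\mathbb E_pTh$ equals
$$
\sum_m\int\Big[\bar f_m\,h(z_m)+\Big(6\sqrt{\tfrac dm}\,\varphi-\bar f_m\Big)\langle\nabla h(z_m),z_m\rangle-\frac{\varphi\,\rho^2\langle\nabla h(z_m),C_m^{-1/2}u\rangle}{10\sqrt m}\Big]du .
$$
The first two terms are nonpositive. Since $C_m\succeq\rho^2I$, the third contributes at most $\sum_m2L\rho/(10\sqrt m)\le L\rho$. ∎

#### 3) Removing the gradient

Let $\zeta=60\sqrt d\,C_m^{-1/2}\tilde x-o_m$. By the chain rule,
$$
\langle\nabla g(z_m),\tilde x-z_m\rangle=\langle\nabla_u(g\circ z_m),\zeta-u\rangle .
$$
The function $f_m(x,\cdot)$ is Lipschitz with compact support. Integrating by parts, the $m$-th term of $Tg(x)$ becomes
$$
\int g(z_m(u))\big[(d+1)f_m-\langle\nabla_uf_m,\zeta-u\rangle\big]\,du .
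$$
On the unit ball,
$$
f_m\le\frac{2(d+1)\beta_m}{v_d},\qquad|\nabla_uf_m|\le\frac{3(d+1)\beta_m}{v_d},\qquad|\zeta-u|\le60\sqrt{dm\tau_m}+31\sqrt d .
$$
So the bracket is at most $600d^2b_m/v_d$ in absolute value, where $b_m=\beta_m\sqrt{m(1+\tau_m)}$.

Change variables to $z=z_m(u)$, and use $v_d\ge(2/\sqrt d)^d$. We obtain $Tg(x)=\sum_m\int\kappa_m(x,z)g(z)\,dz$, with kernels that do not depend on $g$ and satisfy
$$
\int|\kappa_m|\,dz\le600d^2b_m,\qquad|\kappa_m|\le600d^2b_m\,(30d)^d(\det C_m)^{-1/2}. \tag{15}
$$
By (14), $z^TC_m^{-1}z\le(31/60)^2$ on the support of $\kappa_m$. The diagonal entries of $C_m$ are at most $2$, so $\|z\|_\infty\le1$ there.

Finally, $m\le2d/\rho^2$, and $b_m^2=m(\beta_m^2/w_m)(1+\tau_m)^\alpha$ with $\tau_m\le R$. Hence
$$
b_m\le2\sqrt d/\rho,\qquad\mathbb E_pb_m^2\le18\,dR^\alpha. \tag{16}
$$

#### 4) The perturbation covers every level

Let $\gamma_C$ be the density of $\mathcal N(0,C)$. Let $Q_m$ be the density of $Z_S-\mu_S$ given $J=d$ and the level $m$.

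**Lemma 3.** *For all $z\in\mathbb R^d$, $\ Q_m(z)\ge e^{-d}\alpha^{3d/2}\,\gamma_{C_m/d}(z)$.*

*Proof.* We drop the index $m$ from $C_m,\tau_m,w_m$. Given $\theta$, the vector $Z_S-\mu_S$ is centered Gaussian with covariance $C^{1/2}HC^{1/2}/d$, where
$$
H=\rho^2C^{-1}+\sum_x\theta_xe_xe_x^T,\qquad e_x=C^{-1/2}\tilde x,\qquad|e_x|^2=m\tau(x).
$$
By a linear change of variables, it suffices to prove $\mathbb E\gamma_H(z)\ge e^{-d}\alpha^{3d/2}\gamma_I(z)$. We change measure twice.

*First change of measure.* Let $\mathbb P_1$ have density proportional to $\exp(-\alpha m\sum_x\tau(x)\theta_x)$, a function bounded by $1$. By (2), the normalizing constant is $\exp(-m\,\mathbb E_p[(1+\tau)^\alpha-1])$. Since $(1+\tau)^\alpha-1\le w\tau$, this is at least $e^{-d}$ by (13). Thus
$$
\mathbb E\gamma_H(z)\ge e^{-d}\,\mathbb E_1\gamma_H(z). \tag{17}
$$
Under $\mathbb P_1$ the weights remain independent. Differentiating the logarithm of (2) at $s=\alpha m\tau(x)$ gives
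$$
\mathbb E_1\theta_x=p(x)w(x),\qquad\mathrm{Var}_1\theta_x=\frac{1-\alpha}{\alpha m}\,p(x)(1+\tau(x))^{\alpha-2}.
$$
In particular, $\mathbb E_1H=I$ by (13).

For any fixed matrix $A$, $\det(H+A)$ is affine in each $\theta_x$, because $e_xe_x^T$ has rank at most one. By independence, $\mathbb E_1\det(H+A)=\det(I+A)$. Taking $A=0$ and $A=zz^T$ gives
$$
\mathbb E_1\det H=1,\qquad\mathbb E_1[\det H\cdot z^TH^{-1}z]=|z|^2. \tag{18}
$$
In the same way, $\mathbb E_1[\det H\mid\theta_x]=1+(\theta_x-\mathbb E_1\theta_x)|e_x|^2$. Hence
$$
\mathbb E_1[\det H\cdot\operatorname{tr}H]=d+\sum_x|e_x|^4\,\mathrm{Var}_1\theta_x\le d+\frac{1-\alpha}\alpha\,m\,\mathbb E_p[w\tau]\le\frac d\alpha. \tag{19}
$$

*Second change of measure.* Let $d\mathbb P_2=\det H\,d\mathbb P_1$, a probability measure by (18). By the arithmetic–geometric mean inequality, Jensen's inequality and (19), $\mathbb E_2\log\det H\le d\log(1/\alpha)$. Jensen's inequality and (18) now give
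$$
\mathbb E_1\gamma_H(z)=(2\pi)^{-d/2}\,\mathbb E_2\exp\Big(-\tfrac32\log\det H-\tfrac12z^TH^{-1}z\Big)\ge\alpha^{3d/2}\gamma_I(z).
$$
With (17), this proves the lemma. ∎

#### 5) The weights

On the support of $\kappa_m$, we have $\gamma_{C_m/d}\ge(d/(2\pi e))^{d/2}(\det C_m)^{-1/2}$. Since $30e\sqrt{2\pi e}<340$, Lemma 3 and (15) give
$$
|\kappa_m|/Q_m\le600d^2b_mA_d,\qquad A_d=(340\,\alpha^{-3/2}\sqrt d)^d. \tag{20}
$$
Set $\omega=0$ if $J\ne d$. If $J=d$, set
$$
\omega(x)=2^d\,|\mathcal M|\,\frac{\kappa_m(x,Z_S-\mu_S)}{Q_m(Z_S-\mu_S)} .
$$
Then $U=Tg$, so (iii) is Lemma 2. The support claim in (i) was shown after (15).

By (15), (16), (20) and $\rho=\eta\Lambda V_d$,
$$
2\eta d^2|\omega|\le2400\,d^{9/2}\,2^dA_d/V_d
$$
and
$$
4d^4\,\mathbb E\langle p,\omega^2\rangle\le4d^4\,2^d\Lambda\sum_m(600d^2)^2A_d\,\mathbb E_pb_m^2\le3\cdot10^7d^9\,2^dA_d\,\Lambda^2R^\alpha .
$$
Choose $c_0$ so that $3\cdot10^7d^9\,680^d\le c_0^d$ for all $d\ge1$; for instance $c_0=10^{11}$. Then (i) and (ii) follow. ∎

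### B. Proof of Proposition 4

Fix an epoch and a source node, and suppose that $s$ nodes hold the source's records. By concavity in $s$,
$$
1-(1-q_{\mathrm a})^s\ge(1-e^{-\lambda})s/N .
$$
Apply this to the informed and to the uninformed nodes. The next time-slot informs a new node with probability at least
$$
q_{\mathrm r}(1-e^{-\lambda})^2\,\frac{s(N-s)}{N^2}\ge\nu j_s,\qquad\nu=\frac{q_{\mathrm r}(1-e^{-\lambda})^2}{2N},\quad j_s=\min\{s,N-s\}.
$$
The spreading time is therefore dominated by a sum $Y$ of independent geometric variables with parameters $\nu j_s$, $1\le s<N$. Their generating functions give
$$
\mathbb E(1-\nu/2)^{-Y}=\prod_{s=1}^{N-1}\frac{2j_s}{2j_s-1}\le2N,
$$
because $\prod_{j\le n}\frac{2j}{2j-1}\le2\sqrt n$. By Markov's inequality and (6),
$$
\mathbb P(Y>B)\le2Ne^{-\nu B/2}\le\frac1{NR^2}.
$$
A union bound over $N$ sources and $R$ epochs completes the proof. ∎

### C. Proof of Proposition 5

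Consider the ideal run with $B\ge N$, and let $x^*$ maximize $F$ on $\mathcal X$. The function $\mathcal D$ is the Bregman divergence of a strictly convex sum of negative entropies. Each $p_t$ has full support, because entropy has infinite slope at the boundary of the simplex. The optimality condition for (7) gives
$$
\eta\langle\delta_{x^*}-p_t,\Gamma_t\rangle\le\mathcal D(\delta_{x^*}\|p_t)-\mathcal D(\delta_{x^*}\|p_{t+1})+\big[\eta\langle p_{t+1}-p_t,\Gamma_t\rangle-\mathcal D(p_{t+1}\|p_t)\big].
$$

Let $\overline W=\mathbb E[|S|^2W_{|S|}]$. Given the earlier epochs, the $B$ scores of epoch $t$ are i.i.d. By (5), the left side has expectation at least
$$
\eta B\big(F(x^*)-\mathbb EF(\mu_t)-3\eta\overline W\big).
$$
By Propositions 2 and 3, the bracket has expectation at most $9B\eta^2\overline W$. Also,
$$
\mathcal D(\delta_{x^*}\|p_1)=(N+\lambda B)\log(R+1)\le(1+\lambda)B\log(R+1).
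$$
Sum over $t$ and divide by $\eta BR$. Concavity of $F$ and (1) yield
$$
F^*-\mathbb EF(\widehat a)\le\frac{(1+\lambda)\log(R+1)+12\overline W}{\sqrt R}+\frac{\mathbb E|S|^2}R. \tag{21}
$$

To bound $\overline W$, use $\mathbb P(|S|=d)\le\lambda^d/d!$, $d^2\le4^d$ and $d^d\le e^dd!$. With $\chi=4\sqrt e\,c_0\lambda\alpha^{-3/2}$, Cauchy–Schwarz gives
$$
\frac{\overline W}{\Lambda^2R^\alpha}\le\sum_{d\ge1}\frac{\chi^d}{\sqrt{d!}}\le\Big(\sum_{d\ge1}\frac{(2\chi^2)^d}{d!}\Big)^{1/2}\Big(\sum_{d\ge1}2^{-d}\Big)^{1/2}\le e^{\chi^2}.
$$
This proves (10) for the ideal run.

Couple the actual and ideal runs through the same seed, activity and environment. They coincide on the event of Proposition 4. By (1), their expected errors differ by at most $(\lambda+\lambda^2)/R$, which is absorbed in (10). ∎

### D. Proof of Theorem 3

Let $\Delta=\frac12\min\{1,(q_{\mathrm a}K)^{-1/2}\}$ and $\sigma\in\{-1,1\}^N$. Let each active node $i$ observe an independent sign with mean $\Delta\sigma_i(a_i-\frac12)$. Assumption 2 holds, and
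$$
F^*-F(a)=q_{\mathrm a}\Delta\sum_i\big[\tfrac12-\sigma_i(a_i-\tfrac12)\big].
$$

For $|v|\le1/2$, the relative entropy between signs with means $v$ and $-v$ is $v\log\frac{1+v}{1-v}\le4v^2$. Flipping $\sigma_i$ affects only the observations of node $i$, which is active $q_{\mathrm a}K$ times on average. By the chain rule, the two laws of the whole history have relative entropy at most $q_{\mathrm a}K\Delta^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The $i$-th bracket equals $1-\widehat a_i$ under one law and $\widehat a_i$ under the other. The average of its two expectations is therefore at least $1/4$. Averaging over $\sigma$ and summing over $i$ gives an expected error of at least $\lambda\Delta/4$. Some $\sigma$ attains at least this average. ∎
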